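# Synthesis from Plane Waves with Prescribed Directions in Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the supremum error can decrease when a function of $n\ge3$ variables is approximated by $L$ plane waves whose directions are fixed before the function is known. The function is assumed to be an average of plane waves of total variation at most $\beta$. We prove that the error $\beta L^{-n/(2n-2)+\varepsilon}$ is attainable, apart from a steepness term that is divided by an arbitrary power of $L$. The exponent $n/(2n-2)$ is optimal. For $n=2$ we obtain the exponent $5/6$. Both exceed $(n+1)/(2n)$, the best exponent we know of in earlier work, where the directions are fitted to the function. Consequences for network synthesis and an example are given.

**Keywords**

Plane waves, ridge functions, supremum norm, total variation, Radon transform, feedforward networks.

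## I. Introduction

Approximation by sums of plane waves, or ridge functions, was studied in tomography by Logan and Shepp [1]. Carroll and Dickinson [2] used it to construct neural networks. Mean square rates for Sobolev classes were established by Petrushev [3] and Maiorov [4]. Recent work of Li, Mao, and Xu [5] treats Sobolev classes with prescribed inner weights.

In the supremum norm, functions that lack such smoothness have been approximated by adapting the directions. Barron [6] obtained the rate $L^{-1/2}$ for averages of step plane waves. Ma, Siegel, and Xu [7] improved it to $L^{-(n+1)/(2n)}$. For networks of $L$ threshold neurons this is optimal up to logarithms; see Siegel [8].

Ciesielski, Sacha, and Cios [9] fix the directions first. They start from the Radon inversion formula

$$f(x)=\int_{S^{n-1}}b(\omega\cdot x,\omega)\,d\sigma(\omega),\tag{1}$$

where $\sigma$ is the uniform probability measure. They select $L=k^{n-1}$ directions and build the network

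$$\mathcal N(x)=\sum_{l=1}^L\aleph^{(l)}(\omega^{(l)}\cdot x)\tag{2}$$

from one-input subnetworks with $\eta$ hyperbolic tangent neurons each. Their error bound has the form $\alpha/k+\beta/\eta$. The constant $\alpha$ bounds a derivative of the plane waves, and $\beta$ bounds their largest total variation. When a feature of $f$ is compressed, $\alpha$ grows while $\beta$ stays bounded.

This suggests a question: *can $\beta$ control the number of directions as well, and with what exponent?*

Let $B$ be the closed unit ball of $\mathbf R^n$. We consider all functions (1) with bounded measurable $b$ such that, on $[-1,1]$, every $b(\cdot,\omega)$ has total variation at most $\beta$ and Lipschitz constant at most $\alpha$. No regularity in $\omega$ is assumed. The functions of [9] are included. Our main result provides $L$ directions for which every such $f$ satisfies

$$\sup_{x\in B}\Big|f(x)-\sum_{l=1}^Lg_l(\omega^{(l)}\cdot x)\Big|\le C\big(\beta L^{-\gamma_n+\varepsilon}+\alpha L^{-r}\big)\tag{3}$$

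with suitable continuous $g_l$. Here $\varepsilon,r>0$ are arbitrary, and

$$\gamma_2=\frac56,\qquad \gamma_n=\frac n{2n-2}\quad(n\ge3).$$

The proof has three stages. First, one narrow plane wave is approximated in mean square with respect to an arbitrary weight. Second, this estimate is applied to measures that annihilate the prescribed plane waves. Third, duality and a sum over scales give (3). The main difficulty is that the weight may depend on the directions.

Several techniques are borrowed. Lemma 1 uses the Fourier method for projections of measures, as in Falconer [10]. Repeated correction with fresh random samples follows Gross [11]. The moment estimate in Lemma 2 is of the type given by Giné, Latała, and Zinn [12]. Lemma 3 uses multiplicative weights as Hardt and Rothblum [13] do. Proposition 6 combines Maurey's sampling method with the net argument of Haussler and Welzl [14]. The lower bound is a dimension count based on [1], [3], [4]. The new contribution is the upper bound.

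Sections II–IV present the three stages. Section V gives an example, and Section VI states the limits of the result. All proofs are in the Appendix.

## II. Approximation of a Single Plane Wave

Write $d=n-1$, $x=(x',x_n)$, and $\langle v\rangle=(1+|v|^2)^{1/2}$. Fix $r\ge1$ and $0<\varepsilon<1/(10n)$, and let $L$ be large. Let $K$ be a power of two with $L^\varepsilon\le K<2L^\varepsilon$. Put

$$U=\{|x|\le L^r\},\qquad \ell=\begin{cases}L^{1/d}/K^2,&d\ge2,\\ L^{2/3}/K,&d=1.\end{cases}$$

By $Q$ we denote a cube $[-i,i]^d$ with a fixed positive integer $i$, and $Q^+=[-i-1,i+1]^d$. Constants may depend on $n,r,\varepsilon,Q$. The notation $a\lessapprox b$ means $a\le L^{o(1)}b$, uniformly in all other data. A quantity is *negligible* if it is $O(L^{-N})$ for every $N$.

Choose an even real Schwartz function $\phi$ such that $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$. Put $\phi_\Delta=\Delta^{-1}\phi(\cdot/\Delta)$. Let $\psi$ be the Schwartz function with $\psi'=\phi-\phi_2$. Its spectrum lies in $1/2\le|\tau|\le2$. For $Z=(y,t)\in\mathbf R^d\times\mathbf R$, define

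$$u_Z(x)=x_n+y\cdot x'-t,\qquad \psi_Z=\psi(u_Z).$$

We call $y$ the *slope* of $\psi_Z$. For $y\in Q$ and $|t|>L^{r+1}$, this wave is negligible on $U$. Such $Z$ need no approximation and are omitted from union bounds.

Given a finite set $\Lambda$ of slopes, write $F\equiv G$ if

$$F-G=\sum_{z\in\Lambda}g_z(x_n+z\cdot x'),\qquad \sum_z\|g_z\|_{C^1}\le L^C.$$

### A. Cutoffs

Fix a smooth function with values in $[0,1]$ that equals one on the unit cube of $\mathbf R^d$ and vanishes outside its concentric double. Let $\varphi_q$ be its copy adapted to a dyadic cube $q$.

Take distinct dyadic cubes $q_j$ meeting $\{|x'|\le L^r\}$, with centers $p_j$ and sides $\rho_j$, such that

$$\rho_j\ge K,\qquad \sum_j\rho_j\le K\ell.$$

Order them by nonincreasing side. The associated *cutoff family* is

$$\chi_j=\varphi_{q_j}\prod_{i<j}(1-\varphi_{q_i}),\qquad \chi=\sum_j\chi_j.$$

Thus $0\le\chi\le1$, and $\chi=1$ on every $q_j$. We regard cutoffs as functions on $\mathbf R^n$ that do not depend on $x_n$.

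*Lemma 1:* For every probability measure $\mu$ on $U$ there is a function $H$ with $\int_QH\lessapprox1/\ell$ and the following property. For each $Z=(y,t)$ with $y\in Q$, some cutoff family satisfies

$$\int(1-\chi)^2\langle u_Z\rangle^{-1}\,d\mu\le H(y).$$

□

It remains to approximate $\chi\psi_Z$.

### B. Small Cubes

Suppose $d\ge2$, and put $\eta_j=(\rho_j^d/L)^{1/2}$. Then

$$\sum_j\eta_j\le\sum_j\rho_jL^{-1/d}\le1/K.\tag{4}$$

Call $q_j$ *small* if $\eta_j^2\le L^{-1/d}$, and *large* otherwise. Split $\chi=\chi_{\rm small}+\chi_{\rm large}$ accordingly.

*Lemma 2:* Let $d\ge2$. There is a set of $O(L)$ slopes such that, for every $Z$ with $y\in Q$ and every cutoff family, some $W\equiv\chi_{\rm small}\psi_Z$ satisfies

$$|W|\lessapprox(1-\chi)\langle u_Z\rangle^{-1/2}+L^{-1/(2d)}\quad\text{on }U.$$

□

### C. Large Cubes

Large cubes are handled by improving an approximation that is already available. Let $1/\ell\le\delta\le1$. A *system* consists of residuals $R_Z\equiv\psi_Z$, for $Z\in Q\times\mathbf R$, and a function $\Phi\ge0$, such that

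$$\sup_U|R_Z|\lessapprox1,\qquad \int_Q\Phi\lessapprox\delta.$$

The system *fits* $\mu$ if $\int R_Z^2\,d\mu\le\Phi(y)$ for all $Z$. We call $\Lambda$ *$\delta$-good for $Q$* if every probability measure on $U$ is fitted by some system.

*Lemma 3:* Let $\Lambda$ be $\delta$-good for $Q$, and let $\lambda\ge1/L$. There is a list of at most $\exp(L^{o(1)}/\lambda)$ systems such that, for every probability measure $\mu$ on $U$, one of them satisfies

$$\int R_Z^2\,d\mu\lessapprox\Phi(y)+\lambda\quad\text{for all }Z.\tag{5}$$

□

*Lemma 4:* Let $d\ge2$, and let $\Lambda$ be $\delta$-good for $Q^+$. One can add $O(L\log L)$ slopes so that the following holds. For every probability measure $\mu$ on $U$ there is $\Psi$ with $\int_Q\Psi\lessapprox\delta/K^2$ such that, for every $Z$ with $y\in Q$ and every cutoff family, some $V\equiv\chi_{\rm large}\psi_Z$ satisfies

$$\sup_U|V|\lessapprox1,\qquad \int V^2\,d\mu\le\Psi(y).$$

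□

Repeated use of these lemmas completes the first stage. For $d=1$, a Riemann sum replaces Lemmas 2 and 4.

*Proposition 5:* For every $d\ge1$ there is a set of $O(L\log L)$ slopes that is $1/\ell$-good for $[-1,1]^d$. □

## III. Measures That Annihilate Plane Waves

In tomography, a signed measure whose projections vanish in the observed directions is called a ghost; see Stefanov [15]. The next result says that, for our directions, a ghost also has small projections in most other directions. For a real measure $\nu$ on $U$, put

$$D_\nu(y)=\sup_t\Big|\int\psi_{y,t}\,d\nu\Big|.$$

*Proposition 6:* There is a set $\Lambda$ of $O(L\log L)$ slopes such that

$$\int_{[-1,1]^d}D_\nu(y)\,dy\lessapprox\frac{\|\nu\|}{\sqrt{\ell L}}$$

whenever $\nu$ annihilates all continuous plane waves with slopes in $\Lambda$. Here $\|\nu\|$ is the total variation norm. □

## IV. Approximation of Multi-dimensional Functions

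### A. Plane Wave Approximation

*Theorem 7:* Let $n\ge2$ and $\varepsilon,r>0$. For every $L$ there are unit vectors $\omega^{(1)},\dots,\omega^{(L)}$ such that (3) holds for every function (1) with constants $\alpha,\beta$. The constant $C$ depends only on $n,\varepsilon,r$. □

*Theorem 8:* For any $L$ directions in $\mathbf R^n$ there is a smooth compactly supported $f$, whose Radon inversion formula has $\beta\le1$ and $\alpha\le CL$, such that every sum of continuous plane waves in these directions has supremum error at least $cL^{-n/(2n-2)}$ on $B$.

If the projections of the directions to the $(x_1,x_2)$-plane lie on $k\le L$ lines through the origin, the same holds with the lower bound $c/k$. □

Thus $\gamma_n$ is optimal for $n\ge3$, already for the functions considered in [9]. With $L=k^{n-1}$, a product grid in spherical coordinates cannot do better than $1/k$. The directions of Theorem 7 give $k^{-n/2+\varepsilon}$.

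### B. Consequences

*Corollary 9:* With the directions of Theorem 7, the bound (3) is attained by a hyperbolic tangent network of the form (2). □

The dual statement is a quantitative Cramér–Wold theorem for finitely many directions. Bobkov and Götze [16] give quantitative versions that use all directions.

*Corollary 10:* For $n\ge2$, $\varepsilon,r>0$, and every $L$, there are $L$ directions with the following property. If probability measures $P,P'$ on $B$ have densities at most $A$ and equal projections in these directions, then

$$\int\sup_t\big|P(\omega\cdot x\le t)-P'(\omega\cdot x\le t)\big|\,d\sigma(\omega)\le C\big(L^{-\gamma_n+\varepsilon}+AL^{-r}\big).$$

□

## V. Example

Let $n=3$, $L=k^2$, and

$$f(x)=\sum_ia_i\exp(-m_i^2|x-c_i|^2),\qquad \sum_i|a_i|\le1,\qquad 0<m_i\le k^{10}.$$

The number of peaks and their positions are arbitrary. Since $\omega\cdot x$ is uniformly distributed on $[-|x|,|x|]$,

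$$e^{-|x|^2}=\int b_0(\omega\cdot x)\,d\sigma(\omega),\qquad b_0(t)=(1-2t^2)e^{-t^2}.$$

The total variation of $b_0$ is $2+8e^{-3/2}<4$. Hence $\beta\le4$ and $\alpha=O(k^{10})$.

A bound of the form $\alpha/k$ gives no information here. The result of [7] gives $O(k^{-4/3})$ with directions chosen for $f$. Theorem 7 with $r=6$ gives $O(k^{-3/2+\varepsilon})$ with one set of directions for all these functions.

## VI. Remarks

### A. Scope of the method

Theorem 7 counts directions, or subnetworks in (2). It does not claim the same rate in the number of neurons. The directions are found by a probabilistic argument and the profiles $g_l$ by duality. In general the profiles cannot be multiples of $b(\cdot,\omega^{(l)})$, since these may all vanish while $f$ does not.

### B. Open questions

For $n=2$ we prove only that the optimal exponent lies between $5/6$ and $1$. The argument for higher dimensions fails there because (4) requires $d\ge2$. We also do not know whether the factor $L^\varepsilon$ or the term $\alpha L^{-r}$ can be removed.

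## VII. Conclusions

The largest total variation of the plane waves of a function controls the number of prescribed directions needed to approximate it uniformly. Steepness of any fixed polynomial order in $L$ does not affect the exponent. For $n\ge3$ the optimal exponent is $n/(2n-2)$, and a product grid of angles does not attain it.

## Appendix

We first record two properties of cutoffs. On the support of $\varphi_{q_j}$, only $O(1)$ dyadic cubes of each side at least $\rho_j$ can affect $\chi_j$. Therefore at most $L^C$ different functions $\chi_j$ occur in all families together. For the same reason, the derivatives of $\chi_j$ of order $m$ are $O(\rho_j^{-m})$.

Let $\zeta$ be smooth, even, equal to one on the spectrum of $\psi$, and supported in $1/4\le|\tau|\le4$. With $\tilde\chi_j(w)=\chi_j(p_j+\rho_jw)$, put

$$a_j(Y,v)=(2\pi)^{-n}\int\zeta(\tau)|\tau|^d\,\widehat{\tilde\chi_j}(\tau Y)e^{i\tau v}\,d\tau,\qquad c_j(Y,v)=\rho_j^d\,a_j(\rho_jY,v-Y\cdot p_j).$$

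The $a_j$ are real and form a bounded set of Schwartz functions. Fourier inversion gives

$$\chi_j\psi_{y,t}=\int_{\mathbf R^d}\int_{\mathbf R}c_j(z-y,v)\,\psi_{z,t+v}\,dv\,dz.\tag{6}$$

**Proof of Lemma 1:** Below, $s,\rho\ge1$ are powers of two. For a finite positive measure $m$, put

$$M_sm(y)=s^{-1}\sup_t\,m\{|u_{y,t}|\le c_0s\},$$

where $c_0$ is a sufficiently large constant. We claim that

$$\|M_sm\|_{L^2(Q)}\le C\sum_{\rho\ge s}\rho^{-1}\Big(\sum_{\operatorname{side}q=\rho}m(q)^2\Big)^{1/2},\tag{7}$$

where $q$ runs over dyadic cubes in $\mathbf R^n$.

A Fejér majorant gives $M_sm(y)\le C\int_{|\tau|\le1/s}|\hat m(\tau y,\tau)|\,d\tau$. Consider the shell $1/(2\rho)<|\tau|\le1/\rho$. By Cauchy–Schwarz and the substitution $\xi=(\tau y,\tau)$, its contribution has squared $L^2(Q)$ norm at most

$$C\rho^{d-1}\int e^{-\rho^2|\xi|^2}|\hat m(\xi)|^2d\xi=C'\rho^{-2}\iint e^{-|x-w|^2/4\rho^2}dm(x)\,dm(w)\le C''\rho^{-2}\sum_qm(q)^2.$$

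This proves (7).

Fix a dyadic $h\in[1/\ell,1]$. Call a cube of side $\rho$ *heavy* if $\mu(q)>h^2\rho^2$. Let $\mu_s$ be the restriction of $\mu$ to the complement of all heavy cubes of side at least $s$. Let $m_s$ be the counting measure on the centers of the maximal heavy cubes that have side $s$. For cubes $q$ of side $\rho\ge s$,

$$\mu_s(q)\le h^2\rho^2,\qquad m_s(q)\le(\rho/s)^2,\qquad m_s(\mathbf R^n)\le(hs)^{-2}.$$

The middle bound holds because a cube that strictly contains a maximal heavy cube is not heavy.

Put $H_h=\sum_sM_s\mu_s$ and $N_h=\sum_ss^2M_sm_s$. Since $\sum_s\sum_{\rho\ge s}\min(h,1/\rho)\le Ch\log^2(2/h)$, formula (7) gives

$$\|H_h\|_2\lessapprox h,\qquad \|N_h\|_2\lessapprox1/h.\tag{8}$$

Given $Z$, select for every $s$ the maximal heavy cubes of side $s$ that meet $\{|u_Z|\le s\}$. Their sides add up to at most $N_h(y)$. If $|u_Z(x)|\le s$ and $x$ lies in a heavy cube of side at least $s$, then $x$ lies in a selected cube. Hence the integral of $\langle u_Z\rangle^{-1}$ outside the selected cubes is at most $CH_h(y)$.

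Choose the least $h$ with $N_h(y)\le\ell$. It exists because $N_1=0$. Project the selected cubes to $\mathbf R^d$, enlarge those of side less than $K$ to their ancestors of side $K$, and discard repetitions. This gives a cutoff family.

Let $h_0$ be the smallest allowed value of $h$. Either $h=h_0$ or $N_{h/2}(y)>\ell$. Thus we may take

$$H=C\Big(H_{h_0}+\ell^{-1}\sum_{h>h_0}H_hN_{h/2}\Big).$$

By (8) and Cauchy–Schwarz, $\int_QH\lessapprox1/\ell$. □

**Proof of Lemma 2:** Let $k=\lceil1/\varepsilon\rceil$. Draw $k$ independent batches, each of $L$ independent uniform slopes in $Q^+$. Let $\theta_i$ be Lebesgue measure on $Q^+$ minus $|Q^+|$ times the empirical probability measure of batch $i$.

Consider a sequence $\mathbf j=(j_1,\dots,j_i)$ with $i\le k$. Abbreviate $\rho_{j_m},p_{j_m},\eta_{j_m}$ to $\rho_m,p_m,\eta_m$. Put $z_0=y$ and $Y_m=z_m-z_{m-1}$, and define

$$G_{\mathbf j}=\int_{\mathbf R^i}\prod_{m=1}^ic_{j_m}(Y_m,v_m)\;\psi_{z_i,\,t+\sum v_m}\,dv,\qquad w_{\mathbf j}=\int G_{\mathbf j}\,d\theta_1(z_1)\cdots d\theta_i(z_i).$$

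For every $N$, the Schwartz bounds give

$$|G_{\mathbf j}|\le C_N\Big\langle u_Z(x)+\sum_mY_m\cdot(x'-p_m)\Big\rangle^{-N}\prod_m\rho_m^d\langle\rho_mY_m\rangle^{-N}.\tag{9}$$

By (6), $\chi_jG_{\mathbf j}=\int_{\mathbf R^d}G_{(\mathbf j,j)}\,dz_{i+1}$. The part with $z_{i+1}\notin Q^+$ is negligible, by (9) and $\rho_m\ge K$. The empirical sum in $z_{i+1}$ consists of plane waves with sampled slopes. Therefore

$$\chi_jw_{\mathbf j}\equiv w_{(\mathbf j,j)}+\text{a negligible function}.\tag{10}$$

This also holds for the empty sequence, with $w_\emptyset=\psi_Z$.

We use Rosenthal's inequality in Hilbert space [17]: for independent centered $\xi_l$ and $p\ge2$,

$$\mathbf E\Big\|\sum\xi_l\Big\|^p\le C_p\Big[\Big(\sum\mathbf E\|\xi_l\|^2\Big)^{p/2}+\sum\mathbf E\|\xi_l\|^p\Big].$$

Apply it to one batch at a time. In the first term, absorb the $L^2$ integral into the Hilbert norm. In the second, move the $L^p$ integral outside by Fubini's theorem. For fixed $x$ this yields

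$$(\mathbf E|w_{\mathbf j}|^p)^{1/p}\le C_pL^{k/p}\max_{A\subset\{1,\dots,i\}}L^{-(i+|A|)/2}\sup_{z_A}\|G_{\mathbf j}\|_{L^2(dz_{A^c})}.\tag{11}$$

For $A=\emptyset$, rescale each $Y_m$ by $\rho_m$ in (9) and rotate the resulting variables. Since

$$\int_{\mathbf R}\langle v\rangle^{-2}\langle u+av\rangle^{-2}dv\le C\langle u\rangle^{-1}$$

uniformly in $a$, the term of the maximum is at most $C\langle u_Z\rangle^{-1/2}\prod\eta_m$.

For nonempty $A=\{a_1<\dots<a_e\}$, let $A^*=\{1,a_1+1,\dots,a_{e-1}+1\}$. With $z_A$ fixed, the increments $Y_m$, $m\notin A^*$, are volume-preserving coordinates for $z_{A^c}$. Keep only their decay factors in (9). The term is then at most

$$C\prod_{m\in A^*}\eta_m^2\prod_{m\notin A^*}\eta_m\le C\eta_1\prod_m\eta_m.$$

There are $L^C$ possible sequences of cutoffs, and each $w_{\mathbf j}$ is $L^C$-Lipschitz in $(Z,x)$. Since $p$ is arbitrary, Markov's inequality on a fine net gives batches for which

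$$|w_{\mathbf j}(x)|\lessapprox\big(\langle u_Z(x)\rangle^{-1/2}+\eta_1\big)\prod_m\eta_m$$

simultaneously for all $\mathbf j$, $Z$, and $x\in U$.

Let $W_i$ be the sum of $w_{\mathbf j}$ over the sequences of length $i$ in the given family whose first cube is small. By (4),

$$|W_i|\lessapprox K^{-i}\big(\langle u_Z\rangle^{-1/2}+L^{-1/(2d)}\big).$$

Up to negligible functions, (10) gives $\chi_{\rm small}\psi_Z\equiv W_1$ and $W_i\equiv(1-\chi)W_i+W_{i+1}$. Thus $(1-\chi)\sum_{i<k}W_i+W_k$, with those negligible functions added, is the required $W$. □

**Proof of Lemma 3:** First we discretize the systems. Divide $Q$ and $[-L^{r+1},L^{r+1}]$ into $L^C$ cells of diameter at most $L^{-r-2}$. In each cell of $Q$ choose a point where $\Phi$ does not exceed its mean on the cell. On each product cell use the plane wave sum $\psi_Z-R_Z$ of one representative with that slope. For $|t|>L^{r+1}$ take $R_Z=\psi_Z$.

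The modified system still fits the same measure if $\Phi$ is replaced on each cell by twice its chosen value plus $L^{-2}$. Every residual is now $L^C$-Lipschitz and lies within $O(L^{-2})$, on $U$, of one of $L^C$ representative residuals. From now on all systems have this form.

Choose a net $\mathcal X\subset U$ of size $L^C$, so fine that rounding to it changes residuals and their squares by at most $L^{-2}$. We may assume that $\mu$ is supported on $\mathcal X$. Assign a fitting system to each probability measure $\hat\mu$ on $\mathcal X$. Let $1\le M\lessapprox1$ bound all residuals.

Start with the uniform measure $\hat\mu$. Suppose a representative residual of its system satisfies

$$\int F\,d\mu>2\int F\,d\hat\mu+\lambda,\qquad F=R_Z^2/M^2.$$

Replace $\hat\mu$ by the probability measure proportional to $e^F\hat\mu$. Since $e^F\le1+2F$, the relative entropy of $\mu$ with respect to $\hat\mu$ decreases by

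$$\int F\,d\mu-\log\int e^F\,d\hat\mu\ge\lambda.$$

The process stops after at most $\lambda^{-1}\log|\mathcal X|$ steps, and then (5) holds. Each step has $L^C$ possibilities. Hence at most $\exp(C\lambda^{-1}\log^2L)$ systems can be reached. □

**Proof of Lemma 4:** Fix the lists of Lemma 3 for $Q^+$ and all dyadic $\lambda\in[1/L,1]$.

For every possible side $\rho$ of a large cube, tile $Q$ by cubes $\Theta$ of side $1/\rho$ with centers $z_\Theta$. Let $\pi_\Theta$ be the probability density on $Q^+$ proportional to $\langle\rho(z-z_\Theta)\rangle^{-d-1}$. For fixed $\rho$ we have $\sum_\Theta\pi_\Theta\le C\rho^d$.

Independently for all tiles, draw $J=\lceil L/\rho^d\rceil$ independent slopes from $\pi_\Theta$. This adds $O(L\log L)$ slopes. Write $P_\Theta$ for the mean with respect to $\pi_\Theta$, and $\hat P_\Theta$ for the sample mean.

Take a system, a cutoff $\chi_j$ of side $\rho$, and $y\in\Theta$. Define

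$$F(z,x)=\pi_\Theta(z)^{-1}\int c_j(z-y,t'-t)R_{z,t'}(x)\,dt',\qquad V_j=(P_\Theta-\hat P_\Theta)F.$$

By (6), $\chi_j\psi_Z\equiv V_j$ up to a negligible function. The Schwartz bounds give

$$\int|c_j(z-y,v)|\,dv\le C\pi_\Theta(z).\tag{12}$$

For a fixed system and tile, except with negligible probability,

$$V_j(x)^2\le C\eta_j^2\log^2L\,\big(P_\Theta F^2+\hat P_\Theta F^2\big)(x)+L^{-3}\tag{13}$$

holds for all such cutoffs, all $Z$ with $y\in\Theta$, and all $x\in U$.

To see this, first fix those data. Let $F_1,\dots,F_J$ be the sampled values and $F'_l$ independent copies. By symmetry and Hoeffding's inequality,

$$\mathbf P\Big\{\Big|\sum(F_l-F_l')\Big|>\log L\,\Big(\sum(F_l-F_l')^2\Big)^{1/2}\Big\}\le2e^{-(\log L)^2/2}.$$

With probability at least $1/2$, the copies satisfy both $|\sum F_l'-JP_\Theta F|^2\le4JP_\Theta F^2$ and $\sum(F_l')^2\le4JP_\Theta F^2$. This proves (13) for the fixed data. There are $L^C$ cutoffs, and $F$ is $L^C$-Lipschitz in $(Z,x)$, so a union bound on a fine net gives the uniform statement.

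For a system in the list for $\lambda$, call $\Theta$ *bad* if (13) fails or $P_\Theta\Phi+\hat P_\Theta\Phi>\lambda$. These events are independent over $\Theta$. By Markov's inequality, the number $T$ of bad tiles of side $1/\rho$ satisfies

$$\mathbf ET\lessapprox1+\rho^d\delta/\lambda.$$

Also $\mathbf P\{T\ge2\mathbf ET+v\}\le e^{-v}$. A union bound over the lists and sides gives a sample for which the bad tiles always have total measure

$$\lessapprox(\delta+\rho^{-d})/\lambda\le2\delta/\lambda.\tag{14}$$

Here we used that a large cube has $\rho^{-d}<L^{-1+1/d}\le1/\ell$. We may also require (13) on every tile for the trivial residuals $R_Z=\psi_Z$.

Now let $\mu$ be given. For each $\lambda$ choose a listed system satisfying (5). Let $\lambda(y)$ be the least $\lambda$ for which $y$ lies in no bad tile of that system, and use that system at $y$. If there is no such $\lambda$, put $\lambda(y)=2$ and use the trivial residuals. By (14), $\int_Q\lambda(y)\,dy\lessapprox\delta$.

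Formulas (5), (12), and (13) give

$$\sup_U|V_j|\lessapprox\eta_j,\qquad \|V_j\|_{L^2(\mu)}\lessapprox\eta_j\sqrt{\lambda(y)}.$$

Sum over the large cubes, include the negligible functions, and apply (4). The lemma follows with $\Psi=L^{o(1)}K^{-2}\lambda(y)$. □

**Proof of Proposition 5:** Let $d\ge2$, and suppose $\Lambda$ is $\delta$-good for $Q^+$. Add the slopes of Lemmas 2 and 4. With the cutoff family of Lemma 1,

$$\psi_Z\equiv R_Z:=(1-\chi)\psi_Z+W+V,\qquad \int R_Z^2\,d\mu\lessapprox H(y)+L^{-1/d}+\Psi(y).$$

Also $\sup_U|R_Z|\lessapprox1$. Thus the enlarged set is $\max(1/\ell,\delta/K^2)$-good for $Q$. The empty set is $1$-good for every fixed cube. Starting with a sufficiently large cube and repeating this step $\lceil1/\varepsilon\rceil$ times proves the claim.

Let $d=1$, and take the slopes $L^{-1}\mathbf Z\cap[-2,2]$. The inner integral in (6) equals

$$\rho_jA_j\big(\rho_j(z-y),\ u_Z(x)+(z-y)(x'-p_j)\big),$$

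where $A_j$ is the convolution of $a_j$ with $\psi$ in the second variable. The $A_j$ are uniformly Schwartz, so their variations along all lines are uniformly bounded. The displayed function therefore has variation $O(\rho_j)$ in $z$, and its Riemann sum has error $O(\rho_j/L)$. The integral outside $[-2,2]$ is negligible. Consequently

$$\psi_Z\equiv(1-\chi)\psi_Z+O(K\ell/L).$$

Since $(K\ell/L)^2=L^{-2/3}\le1/\ell$, Lemma 1 completes the proof. □

**Proof of Proposition 6:** Let $Q=[-1,1]^d$ and take the slopes of Proposition 5. For every dyadic $a\in[1/L,1]$, put $\lambda=1/(a\ell)$ and $s=\lceil aL\rceil$, and fix the list of Lemma 3.

Suppose that $\|\nu\|=1$ and that $\nu$ annihilates the plane waves with these slopes. Choose a listed system satisfying (5) for $\mu=|\nu|$. Then $\int R_Z\,d\nu=\int\psi_Z\,d\nu$.

Sample $s$ points from $\mu$ and give them the weights $s^{-1}d\nu/d\mu=\pm1/s$. Apply Bernstein's inequality to the $L^C$ representative residuals, and round the points to $\mathcal X$. We obtain a measure $\hat\nu$ such that

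$$\Big|\int R_Z\,d\hat\nu-\int\psi_Z\,d\nu\Big|\le w_a\quad\text{whenever }\Phi(y)\le\lambda.\tag{15}$$

Here $w_a$ does not depend on $\nu$, and

$$w_a\lessapprox\sqrt{\lambda/s}+1/s\lessapprox\frac1{a\sqrt{\ell L}}.$$

Consider the set

$$G=\Big\{y:\ \Phi(y)\le\lambda,\ \ \sup_t\Big|\int R_{y,t}\,d\hat\nu\Big|>w_a\Big\}.$$

It is determined by the system and $\hat\nu$. Since $1/\lambda\le aL$, there are at most $\exp(L^{o(1)}aL)$ such sets.

Add $L$ independent uniform slopes in $Q$. A given $G$ contains none of them with probability at most $e^{-L|G|/|Q|}$. We can therefore choose them so that, for every $a$, each of these sets that contains no new slope has measure $\lessapprox a$.

If $\nu$ also annihilates the new plane waves, (15) shows that its set $G$ contains no new slope. By (15) again,

$$|\{D_\nu>2w_a\}|\le|G|+|\{\Phi>\lambda\}|\lessapprox a.$$

Since $D_\nu\le C$, summing over dyadic $a$ gives $\int_QD_\nu\lessapprox(\ell L)^{-1/2}$. □

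**Proof of Theorem 7:** We may decrease $\varepsilon$ and increase $r$. Take the directions of the vectors $(z,1)$, with $z$ from Proposition 6, and their images under coordinate permutations. There are $O(L\log L)$ of them.

By the Hahn–Banach theorem, it suffices to bound $\int f\,d\nu$ for measures on $B$ of norm one that annihilate all continuous plane waves in these directions. Such measures annihilate constants.

Divide the sphere into $n$ parts according to the largest $|\omega_i|$. By symmetry, consider $i=n$. Then $y=\omega'/\omega_n$ lies in $[-1,1]^d$, and the image of this part of $\sigma$ has bounded density.

Extend $b(\cdot,\omega)$ continuously by constants outside $[-1,1]$, and put $g(v)=b(\omega_nv,\omega)$. Thus $b(\omega\cdot x,\omega)=g(x_n+y\cdot x')$, with $\|g'\|_1\le\beta$ and $\|g'\|_\infty\le\alpha$. We have

$$(g*\phi_\Delta-g*\phi_{2\Delta})(v)=\int g'(t)\,\psi\Big(\frac{v-t}\Delta\Big)\,dt.$$

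Sum this identity over dyadic $\Delta\in[L^{-r},L]$. At the lower end, $\|g-g*\phi_\Delta\|_\infty\le C\alpha L^{-r}$. At the upper end, $g*\phi_{2\Delta}$ is within $C\beta/L$ of a constant on $|v|\le\sqrt n$.

Let $\nu_\Delta$ be the image of $\nu$ under $x\mapsto x/\Delta$. It is supported on $U$ and annihilates the same plane waves. The contribution of this part of the sphere is at most

$$C\alpha L^{-r}+C\beta/L+C\beta\sum_\Delta\int_{[-1,1]^d}D_{\nu_\Delta}(y)\,dy.$$

There are $O(\log L)$ scales, and $(\ell L)^{-1/2}\le CL^{-\gamma_n+\varepsilon}$. Apply Proposition 6. Changing $L$, $\varepsilon$, and $r$ absorbs the factors $L^{o(1)}$ and the logarithm in the number of directions. Bounded values of $L$ are covered because $|f-f(0)|\le\beta$. □

**Proof of Theorem 8:** Fix a smooth bump function. By compressing it by a factor proportional to an integer $m$ and translating it, obtain $m^n$ functions $f_i$ with disjoint supports in $B$. Their $L^2$ norms equal $cm^{-n/2}$.

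The inversion formula (1) holds with

$$b(t,\omega)=c_n\int\hat f(\tau\omega)|\tau|^de^{i\tau t}\,d\tau.$$

For the original bump, the Fourier transform of $\partial_tb$ is bounded in $H^1\cap L^1$, uniformly in $\omega$. Hence $\partial_tb$ is bounded in $L^1\cap L^\infty$. After normalizing the bump, every $f_i$ has $\beta\le1$ and $\alpha\le Cm$.

Let $\Pi$ be the orthogonal projection in $L^2(B)$ onto polynomials of degree at most $M$. It maps each plane wave to a polynomial plane wave in the same direction. Indeed, integrating a polynomial of degree less than $j$ over the slice $\omega\cdot x=t$ gives $(1-t^2)^{d/2}$ times a polynomial of degree less than $j$. Thus the Gegenbauer plane wave $C_j^{n/2}(\omega\cdot x)$ is orthogonal to all polynomials of lower degree, and these waves span a dense set of plane waves in direction $\omega$.

Consequently $\Pi$ maps all admissible sums into one space $\mathcal V$ of dimension at most $L(M+1)$.

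Put $e_i=f_i/\|f_i\|_2$. Jackson's inequality $\|e-\Pi e\|_2\le CM^{-1}\|e\|_{H^1}$ gives $\|e_i-\Pi e_i\|_2\le1/4$ when $M$ is a large constant multiple of $m$. Choose $m$ of order $L^{1/d}$ such that $L(M+1)\le m^n/2$. By Bessel's inequality, some $e_i$ has distance at least $1/\sqrt2$ from $\mathcal V$. For every admissible sum $g$,

$$\|f_i-g\|_2\ge\|\Pi f_i-\Pi g\|_2\ge\Big(\frac1{\sqrt2}-\frac14\Big)\|f_i\|_2\ge cL^{-n/(2d)}.$$

This bounds the supremum error from below as well.

For the last assertion, center the bumps on the $(x_1,x_2)$-plane. Restricted to that plane, an admissible sum uses at most $k$ directions. The same argument in dimension two gives $c/k$. □

**Proof of Corollary 9:** Approximate each $g_l$ on $[-1,1]$ by a piecewise linear function, and write it as a difference of two strictly increasing continuous functions. By [9, Theorem 2], such a function is approximated by $N$ hyperbolic tangent neurons within $3/N$ times its variation. Take $N$ large and enlarge $C$. □

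**Proof of Corollary 10:** Assume $r\ge1$, and use Theorem 7 with $2r$ in place of $r$. For each $\omega$, choose a threshold that maximizes the absolute difference of the projected distribution functions on a grid of step $L^{-r}$. Let $b(\cdot,\omega)$ be a ramp of height one and width $L^{-r}$ at that threshold, with the appropriate sign. This choice can be made measurable, and it gives $\beta\le1$ and $\alpha\le L^r$.

The projected densities are $O(A)$. Hence the left side of the claim is at most $\int f\,d(P-P')+CAL^{-r}$. Since $P-P'$ annihilates the approximating sum in (3), the claim follows. □
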